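\documentclass[twocolumn]{article}
\usepackage[a4paper, left=.7in, right=.7in, bottom=1.1in, top=1.1in]{geometry}
\usepackage{enumitem,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\relu}{ReLU}
\allowdisplaybreaks

\title{\bfseries Vanishing Exploration Causes Irreversible Loss of Plasticity\\in On-Policy Reinforcement Learning}
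\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Proximal Policy Optimization (PPO) with Gaussian policies, the collapse of the standard deviation $\sigma$ has been proposed as a cause of Loss of Plasticity (LoP). We prove that it can cause a complete and permanent one. For sign-normalized policy gradient steps, in any noisy environment and with any state-value critic, the number of iterations in which a unit of the last ReLU layer fires is at most quadratic in the cumulative exploration $\sum_t\sigma_t$, with high probability. On a finite state space whose states keep being visited, if $\sigma$ stays below a constant times the learning rate $\eta$, the whole layer dies within $O(\eta^{-2})$ iterations. The policy then ignores its observations forever, even if $\sigma$ is reset. For sufficiently small $\sigma$ we prove the same collapse for clipped multi-epoch PPO with Adam, when the optimizer takes enough steps per batch or is reset between batches. On a solvable benchmark, the threshold $\sigma\asymp\eta$ for sign steps is sharp: above it, the same network tracks changing tasks for a time exponential in $\sigma/\eta$.
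\end{abstract}

\section{INTRODUCTION}

Proximal Policy Optimization (PPO)~\cite{ppo} with a Gaussian policy, a deep actor and the Adam optimizer~\cite{adam} is a standard method for continuous control. Its standard deviation $\sigma$ tends to shrink during training~\cite{ppocma}, and policy gradient estimates become noisier as it does~\cite{zhao,han}.

Long runs can end badly. Dohare et al.~\cite{dohare} observe that the return of PPO first rises and then falls while many units become dormant. The network no longer adapts to new data, which is known as Loss of Plasticity (LoP); see also~\cite{sokar,lyle}. Grieco et al.~\cite{grieco} propose $\sigma\to0$ as a cause. They give experimental evidence, lower bounds on the gradient norm and the sharpness, and a bound on the effective rank of the Hessian. These bounds concern a fixed parameter vector, so they do not determine what training does to the network.

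Joudaki et al.~\cite{joudaki} formalize LoP through manifolds that gradient methods cannot leave, such as those defined by dead units. The idea that noise pushes training onto such sets is due to earlier work in supervised learning. It appears for label noise in~\cite{cornacchia}, as a local attraction criterion in~\cite{chen}, and for Langevin dynamics in~\cite{portilheiro}. The closest picture to ours is that of~\cite{demon}, which models a unit as a one-dimensional absorbed random walk. The way units sink across tasks is studied in~\cite{nakatsuka}. In a deep policy, however, the walk of a unit is high-dimensional and degenerate, its inputs move, and its data depend on the policy. We know of no earlier proof that PPO reaches an LoP manifold, or that exploration controls whether it does.

\paragraph{Contributions} We analyze the whole training trajectory, at arbitrary finite width and depth, with all layers trained. We prove:
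\begin{itemize}[noitemsep,leftmargin=*,topsep=0pt]
\item A bound on how often a unit can fire under sign steps, in terms of the cumulative exploration (Theorem~\ref{thm:budget}). It implies irreversible collapse when $\sigma\lesssim\eta$ (Corollary~\ref{cor:collapse});
\item Irreversible collapse at small $\sigma$ for PPO with clipping, minibatches, multiple epochs and Adam (Theorem~\ref{thm:ppo});
\item A matching positive result for $\sigma\gg\eta$ on a benchmark, where we also prove that an agent with learned $\sigma$ first solves a stationary task and then loses it forever (Theorem~\ref{thm:bench}).
\end{itemize}

\section{BACKGROUND}

\paragraph{Environments} States lie in a standard Borel space $\cS$ and actions in $\R^n$. Let $\cF_t$ be the history before iteration $t=0,1,\dots$ During that iteration, next states and rewards are drawn jointly from a kernel $P_t(\cdot\,|\,s,a)$. The kernel may depend on $\cF_t$, so the task can change at any iteration. We assume throughout that the environment is noisy.

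\begin{asm}\label{asm:noise}
For all $t,s,a,a'$,
\[
\mathrm{KL}\big(P_t(\cdot\,|\,s,a)\,\|\,P_t(\cdot\,|\,s,a')\big)\le 2L^2\|a-a'\|^2 .
\]
\end{asm}
By data processing, this holds with $L=1/(2\nu)$ for any environment that receives the action corrupted by actuator noise $\cN(0,\nu^2I)$.

\paragraph{Policies} The policy is $\cN(\mu_\phi(s),\sigma^2I)$, where
\begin{equation}\label{eq:actor}
\mu_\phi(s)=B\,\relu\big(Wx(s)\big)+b .
\end{equation}
Here $W\in\R^{m\times d}$ has rows $w_j$ and $B\in\R^{n\times m}$ has columns $B_j$. The features $x(s)\in[0,\infty)^d$ come from an arbitrary trainable encoder, and their last entry is $1$. The vector $\phi\in\R^D$ collects $W,B,b$ and the encoder parameters, none of which are shared with the critic. Every ReLU multilayer perceptron (MLP) with biases and at least two hidden layers has this form. The \emph{density} of a feature vector is
\[
\dens(x)\coloneqq\frac{\|x\|_1^2}{d\,\|x\|_2^2}\in[1/d,1].
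\]
For a wide layer of rectified i.i.d.\ centered Gaussians it is close to $1/\pi$. We write $\|\cdot\|_\infty$ for the largest absolute entry, and set $\relu'(0)=\sign(0)=0$.

\paragraph{Proximal Policy Optimization} Iteration $t$ collects $N$ transitions from one or several trajectories, possibly with resets. The actions are $a_i=\mu_{\phi_t}(s_i)+\sigma_t\xi_i$ with $\xi_i\sim\cN(0,I)$. The value $\sigma_t>0$ is $\cF_t$-measurable, so it may be scheduled or learned. The advantage estimates $\hat A_i$ are arbitrary functions of $\cF_t$ and of the states and rewards in the batch. This includes generalized advantage estimation (GAE)~\cite{gae} with a learned critic, with or without standardization. PPO ascends averages of
\begin{equation}\label{eq:clip}
\min\big\{r_i\hat A_i,\ \mathrm{clip}(r_i,1-\varepsilon,1+\varepsilon)\hat A_i\big\},
\end{equation}
where $r_i$ is the density ratio between the current policy and the sampling policy. If $J(s)$ is the Jacobian of $\mu_\phi(s)$ at $\phi_t$, the gradient at the sampling policy is
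\begin{equation}\label{eq:grad}
g_t=\frac1{N\sigma_t}\sum_{i=1}^N\hat A_i\,J(s_i)^\top\xi_i .
\end{equation}
We first study the \emph{sign dynamics}
\begin{equation}\label{eq:sign}
\phi_{t+1}=\phi_t+\eta\,\sign(g_t),
\end{equation}
a common model of Adam~\cite{balles}. Section~\ref{sec:ppo} derives it from multi-epoch PPO.

\paragraph{Loss of Plasticity} Unit $j$ \emph{fires} at an iteration if some sample has $w_j^\top x(s_i)>0$ and $\hat A_i\ne0$. A unit that does not fire neither receives nor transmits any gradient. The actor is \emph{dead} if $Wx(s)\le0$ for all $s\in\cS$. Then $\mu_\phi\equiv b$, and every objective that depends on $\phi$ through $\mu_\phi$ has zero gradient in all parameters but $b$. This is an extreme case of the frozen-unit manifolds of~\cite{joudaki}. Under~\eqref{eq:sign}, a dead actor stays dead for all future rewards and all future values of $\sigma$.

\section{THEORETICAL ANALYSIS}

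We bound the activity of one unit, deduce the death of the actor, and then pass to full PPO. For the sign dynamics we always assume that no entry of $B_0$ lies in $\eta\Z$. This is almost surely true under a continuous initialization.

\subsection{Exploration bounds the life of a unit}

\begin{thm}\label{thm:budget}
Let $\kappa\coloneqq L\sqrt{nN}$, $\cE>0$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. Run~\eqref{eq:sign}, and let $\tau\le\infty$ be a stopping time such that
\[
\kappa\sum_{t<\tau}\sigma_t\le\cE
\]
and all features have density at least $\gamma$ before $\tau$. For each unit, with probability at least $1-\delta$, the number of iterations $t<\tau$ at which it fires is at most
\begin{equation}\label{eq:budget}
H(\gamma,\delta)\Big(1+\frac{\|W_0\|_\infty}{\eta}+\cE\Big)^2,
\end{equation}
where $H(\gamma,\delta)\coloneqq(4/\delta)^{\exp(257/\gamma^2)}$.
\end{thm}

\paragraph{Proof sketch.} Except with probability $\kappa\sigma_t$, a batch agrees with one in which the environment receives the mean action. In that batch the $\xi_i$ are independent of the advantages, so the weights of the unit take a symmetric step. A symmetric walk in high dimension need not hit a given set. We use the potential $Z=\frac1d\sum_ke^{hw_{jk}/\eta}$. Since features are nonnegative, the coordinates of the step are nonnegatively correlated. Whenever the unit fires, this gives $Z$ a variance of at least $h^2\gamma^2/2$, against a drift of at most $h^2Z$. Hence, at every scale $1/h$, the unit has a fixed chance of falling silent for good. The full proof is in Appendix~\ref{app:budget}.

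\medskip
The choice $\gamma=1/d$ is always valid. For features of constant density, $H$ does not depend on the width, the depth or the state space. If $\sum_t\sigma_t<\infty$, then almost surely every parameter of $\mu_\phi$ other than $b$ changes only finitely often.

\subsection{Collapse of the actor}

To conclude that the actor is dead on every state, each state must be visited.

\begin{asm}\label{asm:cover}
The set $\cS$ is finite. For all $t$ and $s$, with probability at least $p>0$ given $\cF_t$, some sample has $s_i=s$ and $\hat A_i\ne0$.
\end{asm}

\begin{cor}\label{cor:collapse}
Run~\eqref{eq:sign} under Assumption~\ref{asm:cover}, with features of density at least $\gamma$. For $R\ge\max\{\|W_0\|_\infty,\eta\}$, set
\[
C_*\coloneqq\frac{18m}{p}H\Big(\gamma,\frac{\delta}{2m}\Big),\qquad T\coloneqq\Big\lceil\frac{C_*R^2}{\eta^2}\Big\rceil .
\]
\begin{enumerate}[label=(\alph*),noitemsep,leftmargin=*,topsep=0pt]
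\item If $\sigma_t\le\eta/(2C_*\kappa R)$ for $t<T$, the actor is dead at iteration $T$ with probability at least $1-\delta$.
\item Almost surely on the event $\sum_{l<t}\sigma_l=o(\sqrt t)$, the actor dies after finitely many iterations.
\end{enumerate}
\end{cor}

\paragraph{Proof sketch.} A living actor fires at rate at least $p$, which exhausts the budget~\eqref{eq:budget} of all $m$ units before time $T$. See Appendix~\ref{app:budget}.

\medskip
The initial actor may be an optimal policy, and the task need not change.

\subsection{Collapse of PPO with Adam}\label{sec:ppo}

Now let the actor be a ReLU MLP with biases and at least two hidden layers. Each iteration takes $K$ steps, over any number of epochs, on minibatch averages of~\eqref{eq:clip}. Minibatch indices are chosen independently of the batch. For a minibatch gradient $g$, the step is
\begin{equation}\label{eq:adam}
\begin{gathered}
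\mathsf m\leftarrow\beta_1\mathsf m+(1-\beta_1)g,\\
\mathsf v\leftarrow\beta_2\mathsf v+(1-\beta_2)g^2,\\
\phi\leftarrow\phi+\eta\,\mathsf m/(\sqrt{\mathsf v}+\epsilon_0).
\end{gathered}
\end{equation}
This is Adam without bias correction, started at $\mathsf m=\mathsf v=0$, with $\epsilon_0>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. The standard deviation may change at every step, provided that $\sigma_{t+1}$ and all values used in iteration $t$ lie in $[\sigma_t/2,2\sigma_t]$. We also need the advantages to have a definite scale.

\begin{asm}\label{asm:tight}
For every $\delta'>0$ there is $u>0$ such that, for all $t$, with probability at least $1-\delta'$ given $\cF_t$, all $|\hat A_i|$ lie in $[u,1/u]$.
\end{asm}
An example is GAE with a bounded critic and bounded rewards plus independent Gaussian noise. The constants in our assumptions are understood not to depend on $K$ or $\sigma$.

\begin{thm}\label{thm:ppo}
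Suppose that Assumption~\ref{asm:tight} holds and that the first minibatch satisfies Assumption~\ref{asm:cover}. For Lebesgue-almost every $(\phi_0,\eta)$ and every $\delta\in(0,1)$, there are integers $K_*$ and
\[
T\le C\,(1+\|W_0\|_\infty/\eta)^2,
\]
where $C$ depends only on $d,m,p,\delta,\beta_1,\beta_2$, with the following property. For every $K\ge K_*$ there is $\sigma_*>0$ such that, if $\sigma_t\le\sigma_*$ for $t<T$, then with probability at least $1-\delta$ the actor is dead at all iterations $t\ge T$. This holds whatever rewards and standard deviations are used after $T$.

If $\mathsf m$ and $\mathsf v$ are set to zero before each iteration, one can take $K_*=1$.
\end{thm}

\paragraph{Proof sketch.} The size of the first Adam step does not shrink with $\sigma$. It moves the mean by many standard deviations, so all ratios $r_i$ become exponentially small and the remaining $K-1$ gradients are negligible. Momentum keeps moving the parameters along the sign of the first gradient. A whole iteration is therefore a small perturbation of~\eqref{eq:sign}, which the proof of Corollary~\ref{cor:collapse} tolerates. The full proof is in Appendix~\ref{app:ppo}.

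\subsection{Results interpretation and consequences}

Small $\sigma$ leaves the size of a normalized update intact, but removes its dependence on the task. The weights then diffuse until the units switch off. Increasing $\sigma$, which is effective in the experiments of~\cite{grieco}, cannot help once the last unit has died. Neither setting $\beta_1=\beta_2$~\cite{dohare} nor zeroing the moments, in the spirit of~\cite{asadi}, excludes this outcome, since Theorem~\ref{thm:ppo} covers both.

\begin{rmrk}[The exponent $1/2$ is optimal]
Take one state with a positive observation, $n=N=1$, and reward $a+\zeta$ with $\zeta\sim\cN(0,1)$. Use the exact baseline, so that $\hat A=\sigma_t\xi+\zeta$. While all parameters of an MLP are positive, they all move by $\eta\sign(\hat A\xi)$. These signs are independent with mean $\frac2\pi\arctan\sigma_t$. If $\sigma_t=(t+1)^{-\alpha}$ with $0\le\alpha<1/2$, their partial sums are almost surely bounded below, by Hoeffding's inequality and the Borel--Cantelli lemma. Thus the actor lives forever with probability tending to one as $\eta\to0$. For $\alpha>1/2$ it dies almost surely, by Corollary~\ref{cor:collapse}(b).
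\end{rmrk}

\begin{rmrk}[Limitations]
The constant $H$ is very large, and $K_*$ and $\sigma_*$ are not explicit. The results give a mechanism and its scaling, and do not predict the collapse time of a practical run. They do not cover noiseless simulators, weight decay, gradient-norm clipping, or Adam with long memory across batches. We prove that a learned $\sigma$ tends to zero only on the benchmark below.
\end{rmrk}

\section{A SOLVABLE BENCHMARK}

To isolate the effect of $\sigma$, we fix the network, the optimizer and the family of tasks, and vary only the exploration.

\paragraph{Setup} The state is drawn uniformly from $q\ge2$ one-hot vectors, and $n=N=1$. A task is a target $a^*\in\R^q$. The reward is $\pm1$ with mean
\[
\tfrac12+\tfrac18\cos\big(a-a^*(s)\big),
\]
and $\hat A$ is the reward minus any state baseline in $(-1,1)$. The actor is a ReLU MLP with biases, at least two hidden layers and arbitrary widths, trained by~\eqref{eq:sign} with $\eta\le1$. Its initial parameters are positive, and its first weight matrix initially has equal columns. We view $\mu_\phi$ as a vector in $\R^q$.

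\begin{thm}\label{thm:bench}
There is a nonempty open set of targets $\cT\subset\R^q$ such that, for all $\epsilon>0$ and $\delta\in(0,1)$, the following hold with constants $C,c>0$ independent of $\eta$ and $\sigma$.
\begin{enumerate}[label=(\alph*),leftmargin=*,topsep=2pt,itemsep=2pt]
\item Let $C\eta\le\sigma\le1$ and $T_0\coloneqq\lceil C/(\eta\sigma)\rceil$. Let a fixed sequence of targets in $\cT$ be presented, each for at least $T_0$ iterations. If $\sigma_l\in[\sigma,1]$ for all $l<t$ and the target was $a^*$ during the $T_0$ iterations before $t$, then
\[
\P\big(\|\mu_{\phi_t}-a^*\|>\epsilon\big)\le C(1+\sigma^2t)\,e^{-c\sigma/\eta}.
\]
\item If $\sigma_l\le c\eta$ for all $l<C/\eta^2$, then with probability at least $1-\delta$ the actor is dead at all $t\ge C/\eta^2$. Its error on any target is then at least $\frac12(\max_sa^*(s)-\min_sa^*(s))$.
\item If $\log\sigma$ is learned by the sign rule, with any learning rate $\eta_\sigma>0$, the actor dies almost surely. If moreover the target $a^*\in\cT$ is fixed, $\sigma_0=1/2$ and $\eta_\sigma\le c\eta$, the actor reaches error at most $\epsilon$ within $O(1/\eta)$ iterations, with probability tending to one as $\eta\to0$.
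\end{enumerate}
\end{thm}

\paragraph{Proof sketch.} While the parameters are positive, they move in a $q$-dimensional affine space. There the restoring drift has order $\eta\sigma$ and the variance has order $\eta^2$, and an exponential Lyapunov function gives~(a). Parts~(b) and~(c) use Corollary~\ref{cor:collapse}. The full proof is in Appendix~\ref{app:bench}.

\paragraph{Results} Over a horizon of order $\eta^{-2}$, the failure probability in~(a) tends to zero as $\sigma/\eta\to\infty$. Parts~(a) and~(b) therefore locate the transition at $\sigma\asymp\eta$. In particular, for sign steps on this benchmark the critical learning rate is linear in $\sigma$, whereas the sharpness heuristic of~\cite{grieco} gives $\eta\propto\sigma^2$. Since $\cT$ is open, it contains targets that depend on the state. For these, part~(c) gives a rise and permanent fall of the kind observed in~\cite{dohare}.

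\section{CONCLUSIONS}

We proved that insufficient exploration drives deep ReLU policies to a state from which gradient training cannot recover. This holds for sign steps, with a threshold that is sharp up to constants, and for multi-epoch PPO with Adam under the conditions of Theorem~\ref{thm:ppo}. It remains open to obtain an explicit threshold for Adam with long memory, and to determine in which environments a learned $\sigma$ falls below it.

\clearpage
\appendix
\onecolumn

\section{Useful results}

\subsection{Decoupling the exploration noise}

Let $\omega$ denote the states, rewards and next states of a batch, and let $\xi=(\xi_1,\dots,\xi_N)$. Given $\cF_t$, define the \emph{decoupled batch} $(\tilde\omega,\tilde\xi)$ as follows. Generate $\tilde\omega$ by playing the mean actions $\mu_{\phi_t}(s_i)$, and draw a standard Gaussian $\tilde\xi$ independently of it.

\begin{lemma}\label{lem:tv}
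Given $\cF_t$, the laws of $(\omega,\xi)$ and $(\tilde\omega,\tilde\xi)$ are within total variation distance $\kappa\sigma_t$.
\end{lemma}
\begin{proof}
Generate both batches sequentially. The only conditional laws that differ are those of the $N$ transitions. By the chain rule and Assumption~\ref{asm:noise}, the KL divergence is at most $\sum_i2L^2\sigma_t^2\,\E\|\xi_i\|^2=2\kappa^2\sigma_t^2$. Apply Pinsker's inequality.
\end{proof}

\subsection{Variance of a sign step}

\begin{lemma}\label{lem:var}
Let $x_1,\dots,x_N\in[0,\infty)^d$ be nonzero with density at least $\gamma$, and let $\alpha_i\ge0$ be not all zero. Let $v\in\R^d$ satisfy $v^\top x_i\ge0$ whenever $\alpha_i>0$. Put $Y=\sum_i\alpha_i\zeta_ix_i$, with $\zeta_i$ independent standard Gaussians. Then, for every $h>0$,
\[
\E\Big[\Big(\frac1d\sum_{k=1}^de^{hv_k}\sign(Y_k)\Big)^2\Big]\ge\frac2\pi\gamma^2 .
\]
\end{lemma}
\begin{proof}
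Let $\varsigma_k^2=\sum_i\alpha_i^2x_{ik}^2$ be the variance of $Y_k$. Coordinates with $\varsigma_k=0$ contribute nothing and are omitted below. The correlation of $Y_k$ and $Y_l$ is $\varrho_{kl}=\sum_i\alpha_i^2x_{ik}x_{il}/(\varsigma_k\varsigma_l)\ge0$. Sheppard's classical formula gives
\[
\E[\sign(Y_k)\sign(Y_l)]=\tfrac2\pi\arcsin\varrho_{kl}\ge\tfrac2\pi\varrho_{kl}.
\]
The expectation in the statement is therefore at least
\begin{equation}\label{eq:var1}
\frac2\pi\sum_i\alpha_i^2\Big(\frac1d\sum_k\frac{e^{hv_k}x_{ik}}{\varsigma_k}\Big)^2 .
\end{equation}
Fix $i$ with $\alpha_i>0$ and let $\bar x_k=x_{ik}/\|x_i\|_1$. This is a probability vector supported where $\varsigma_k>0$, and $\sum_k\bar x_kv_k\ge0$. Using the weighted AM--GM inequality twice and then Cauchy--Schwarz,
\[
\sum_k\bar x_k\frac{e^{hv_k}}{\varsigma_k}\ \ge\ \prod_k\varsigma_k^{-\bar x_k}\ \ge\ \frac1{\sum_k\bar x_k\varsigma_k}\ \ge\ \frac{\|x_i\|_1}{\|x_i\|_2\|\varsigma\|_2}.
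\]
Hence the bracket in~\eqref{eq:var1} is at least $\|x_i\|_1^2/(d\|x_i\|_2\|\varsigma\|_2)\ge\gamma\|x_i\|_2/\|\varsigma\|_2$. The claim follows from $\sum_i\alpha_i^2\|x_i\|_2^2=\|\varsigma\|_2^2$.
\end{proof}

\subsection{Absorption of a sign walk}

\begin{lemma}\label{lem:walk}
Let $(\cG_t)$ be a filtration and $v_{t+1}=v_t+\sign(Y_t)$, where $v_0\in\R^d$ is fixed and $Y_t$ is $\cG_{t+1}$-measurable. Suppose that, given $\cG_t$, either $Y_t=0$, or $Y_t$ has the law in Lemma~\ref{lem:var} with $v=v_t$ and $\cG_t$-measurable $\alpha_i,x_i$. Call the step \emph{active} in the second case. If $R\ge\max\{1,\max_kv_{0,k}\}$, then with probability at least $1-\delta$ the total number of active steps is at most
\[
(2/\delta)^{\exp(256/\gamma^2)}R^2 .
\]
\end{lemma}
\begin{proof}
Let $\lambda=64/\gamma^2$ and $Z_h(v)=\frac1d\sum_ke^{hv_k}$.

\emph{One step.} Let $0<h\le\gamma/32$ and $y=4\lambda h^2\le1/4$. Consider an active step with $Z_h(v_t)\le4$, and write $\chi=\sign(Y_t)$. Since $e^{h\chi_k}=1+\chi_k\sinh h+\chi_k^2(\cosh h-1)$, the increment of $Z_h$ is $X+X'$, where
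\[
X=\frac{\sinh h}{d}\sum_ke^{hv_{t,k}}\chi_k,\qquad 0\le X'\le h^2Z_h(v_t)\le 4h^2 .
\]
Given $\cG_t$, the variable $X$ is symmetric, and its second moment is at least $h^2\gamma^2/2$ by Lemma~\ref{lem:var}. Thus
\begin{equation}\label{eq:sub}
\E[e^{-\lambda(X+X')}\mid\cG_t]\ge(1-y)\,\E[\cosh(\lambda X)\mid\cG_t]\ge(1-y)\Big(1+\frac{\lambda^2h^2\gamma^2}4\Big)=(1-y)(1+4y)\ge1+y .
\end{equation}

\emph{One scale.} Put $h_\ell=3^{-\ell}\gamma/(32R)$ and $y_\ell=4\lambda h_\ell^2=9^{-\ell}/(4R^2)$. Stage $0$ begins at time $0$. Stage $\ell$ ends, and stage $\ell+1$ begins, when $Z_{h_\ell}(v_t)$ first exceeds $4$ during stage $\ell$. Every stage begins with $Z_{h_\ell}\le2$. For $\ell=0$ this follows from the choice of $R$. At the end of stage $\ell$ we have $Z_{h_\ell}\le4e^{h_\ell}\le8$, so Jensen's inequality gives $Z_{h_{\ell+1}}\le Z_{h_\ell}^{1/3}\le2$.

Condition on the history at the start of stage $\ell$, and stop $\Phi_t=e^{-\lambda Z_{h_\ell}(v_t)}$ at the end of the stage. By~\eqref{eq:sub}, this is a submartingale in $[0,1]$ that starts at or above $e^{-2\lambda}$. Its limit is at most $e^{-4\lambda}$ if the stage ends. Therefore
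\[
\P(\text{stage $\ell$ never ends})\ge e^{-2\lambda}-e^{-4\lambda}\ge e^{-3\lambda}.
\]
Moreover, each active step of the stage increases $\Phi$ by at least $y_\ell e^{-4\lambda}$ in conditional expectation. The expected number of active steps in the stage, whether or not it ends, is thus at most $e^{4\lambda}/y_\ell=4\cdot9^\ell e^{4\lambda}R^2$.

\emph{All scales.} Let $\ell_*=\lceil e^{3\lambda}\log(2/\delta)\rceil$. Stage $\ell_*$ begins with probability at most $(1-e^{-3\lambda})^{\ell_*}\le\delta/2$. The earlier stages contain at most $\frac12 9^{\ell_*}e^{4\lambda}R^2$ active steps in expectation. By Markov's inequality, with probability at least $1-\delta$ the total number is at most
\[
9^{\ell_*}e^{4\lambda}R^2/\delta\le(2/\delta)^{3e^{3\lambda}+6\lambda+5}R^2\le(2/\delta)^{e^{4\lambda}}R^2 .\qedhere
\]
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:budget} AND COROLLARY~\ref{cor:collapse}}\label{app:budget}

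Let $g_t^W$ be the $W$-block of~\eqref{eq:grad}. The proof of Theorem~\ref{thm:budget} uses the update rule only through the following property:
\begin{equation}\label{eq:H}
\text{for all }t<\tau:\qquad\Big\|W_t-W_0-\eta\sum_{l<t}\sign(g_l^W)\Big\|_\infty\le\eta\quad\text{and}\quad B_t\text{ has no zero entry}.
\end{equation}
This holds under~\eqref{eq:sign}, because the entries of $B_t-B_0$ lie in $\eta\Z$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:budget}}]
At each iteration, draw the true and the decoupled batch from a maximal coupling, given the past. Training uses only the true batch, so its law is unchanged. Let $M_t$ count the iterations before $t$ at which the two batches differ. Lemma~\ref{lem:tv} gives $\E[M_\tau]\le\cE$. With $M=2\cE/\delta$, we get $\P(M_\tau>M)\le\delta/2$. Let $\tau'$ be the minimum of $\tau$ and the first $t$ with $M_t>M$.

Fix a unit $j$, and let $w_t$ be its row of $W_t$. For $t<\tau'$, let $Y_t$ be the $w_j$-block of~\eqref{eq:grad} evaluated on the decoupled batch:
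\[
Y_t=\frac1{N\sigma_t}\sum_i\tilde A_i\,\one\{w_t^\top\tilde x_i>0\}\,(B_{t,j}^\top\tilde\xi_i)\,\tilde x_i .
\]
Here $\tilde A_i$ and $\tilde x_i$ are the advantages and features computed from $\tilde\omega$. For $t\ge\tau'$ let $Y_t=0$. Define
\[
v_0=w_0/\eta+(1+2M)\one,\qquad v_{t+1}=v_t+\sign(Y_t),
\]
where $\one$ is the all-ones vector. Each mismatch changes a coordinate of the sum of signs by at most $2$. By~\eqref{eq:H}, we therefore have $v_t\ge w_t/\eta$ coordinatewise for $t<\tau'$. Since features are nonnegative, $w_t^\top\tilde x_i>0$ implies $v_t^\top\tilde x_i>0$.

Let $\cG_t$ be generated by the coupled history before iteration $t$ and by $\tilde\omega$ at iteration $t$. Given $\cG_t$, the $\tilde\xi_i$ are independent standard Gaussians. Thus Lemma~\ref{lem:walk} applies with
\[
\alpha_i=\frac{|\tilde A_i|\,\|B_{t,j}\|}{N\sigma_t}\one\{w_t^\top\tilde x_i>0\},\qquad R=\frac{\|W_0\|_\infty}\eta+1+2M\le\frac4\delta\Big(1+\frac{\|W_0\|_\infty}\eta+\cE\Big).
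\]
With probability at least $1-\delta/2$, there are at most $(4/\delta)^{\exp(256/\gamma^2)}R^2$ active steps.

On $\{M_\tau\le M\}$ we have $\tau'=\tau$. Since $B_{t,j}\ne0$, every iteration before $\tau$ at which the unit fires is then an active step or a mismatch. With probability at least $1-\delta$, their number is at most
\[
(4/\delta)^{\exp(256/\gamma^2)}R^2+M\le2\,(4/\delta)^{\exp(256/\gamma^2)}R^2,
\]
which is at most~\eqref{eq:budget}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:collapse}}]
We first show that every stopping time $\tau\le T$ satisfying~\eqref{eq:H} and $\kappa\sum_{t<\tau}\sigma_t\le R/\eta$ obeys
\begin{equation}\label{eq:survive}
\P(\tau=T\text{ and the actor is not dead at any }t<T)\le\delta .
\end{equation}
Apply Theorem~\ref{thm:budget} to each unit, with $\cE=R/\eta$ and failure probability $\delta/(2m)$. With probability at least $1-\delta/2$, the number of iterations before $\tau$ at which some unit fires is at most $9mH(\gamma,\frac\delta{2m})R^2/\eta^2\le pT/2$.

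Let $I_t$ indicate that some unit fires at $t$, or the actor is dead at $t$, or $t\ge\tau$. Assumption~\ref{asm:cover} gives $\P(I_t=1\mid\cF_t)\ge p$. By the Chernoff bound,
\[
\P\Big(\sum_{t<T}I_t\le pT/2\Big)\le e^{-pT/8}\le\delta/2 .
\]
On the event in~\eqref{eq:survive}, this sum is the number of iterations at which some unit fires. This proves~\eqref{eq:survive}.

Under the hypothesis of~(a), we have $\kappa\sum_{t<T}\sigma_t\le R/\eta$, because $T\le2C_*R^2/\eta^2$. Taking $\tau=T$ proves~(a).

For~(b), let $\tau$ be the minimum of $T=T(R)$ and the first $t$ with $\kappa\sum_{l\le t}\sigma_l>R/\eta$. By~\eqref{eq:survive}, the event
\[
E_R=\Big\{\text{the actor never dies and }\kappa\sum_{t<T(R)}\sigma_t\le R/\eta\Big\}
\]
has probability at most $\delta$. If the actor never dies and $\sum_{l<t}\sigma_l=o(\sqrt t)$, then $E_R$ occurs for all large integers $R$. By Fatou's lemma this has probability at most $\delta$, and $\delta$ is arbitrary.
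\end{proof}

\section{PROOF OF THEOREM~\ref{thm:ppo}}\label{app:ppo}

Let $\vartheta=\beta_1/\sqrt{\beta_2}<1$ and
\[
c_k=\frac{1-\beta_1}{\sqrt{1-\beta_2}}\sum_{l=0}^{k-1}\vartheta^l,\qquad k\in\{1,2,\dots,\infty\}.
\]
Set $\bar\eta=\eta c_K$ if the moments are reset, and $\bar\eta=\eta c_\infty$ otherwise. Let $T$ be the horizon of Corollary~\ref{cor:collapse} for step size $\bar\eta$, density $1/d$, failure probability $\delta/2$ and $R=\bar\eta\max\{1,\|W_0\|_\infty/(\eta c_1)\}$. It has the stated size and does not depend on $K$.

In this section $g_t$ denotes the \emph{first} minibatch gradient of iteration $t$. It has the form~\eqref{eq:grad} after the advantages are rescaled and set to zero outside that minibatch. We call the other gradients \emph{later} gradients, and write $\phi_{t,k}$ for the parameters after $k$ steps of iteration $t$.

\paragraph{Step 1: Genericity.} Let $\Lambda=\{\phi_0+\bar\eta z:z\in\Z^D,\ \|z\|_\infty\le T\}$. We claim that for almost every $(\phi_0,\eta)$ there are $\Delta>0$ and $\rho\in(0,\bar\eta]$ such that, for all $\bar\phi\in\Lambda$, $s\in\cS$ and $\|\phi-\bar\phi\|_\infty\le\rho$:
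\begin{enumerate}[label=(G\arabic*),noitemsep]
\item all hidden preactivations at $s$ are nonzero and have the same signs as under $\bar\phi$, and $B$ has no zero entry;
\item each column of the Jacobian of $\mu_\phi(s)$ is zero or has norm in $[\Delta,1/\Delta]$;
\item $\|\mu_{\phi'}(s)-\mu_\phi(s)\|\ge\Delta$ whenever $\|\phi'-\bar\phi-\eta c_k\chi\|_\infty\le\rho$ for some $1\le k\le\infty$ and some $\chi\in\{-1,0,1\}^D$ whose $b$-block $\chi_b$ is nonzero.
\end{enumerate}
For an on/off pattern $A$ of the hidden units, let $\mu^A_\phi(s)$ be the polynomial in $\phi$ obtained by freezing all gates according to $A$. Consider the following polynomials in $(\phi,\eta)$: the preactivations under each pattern, the entries of $B$, those squared column norms of the Jacobian of $\mu^A_\phi(s)$ that are not identically zero, and
\[
\big\|\mu^{A'}_{\phi+\eta c_k\chi}(s)-\mu^A_\phi(s)\big\|^2
\]
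for all $A,A'$ and all $k,\chi$ as in (G3). None is the zero polynomial. Indeed, a preactivation contains its own bias with coefficient $1$, and the last difference equals $\eta c_k\chi_b+O(\eta^2)$ at $\phi=0$.

The substitution $\phi=\phi_0+\eta c_lz$, with $z\in\Z^D$ and $1\le l\le\infty$, is an invertible linear change of variables. We obtain countably many nonzero polynomials in $(\phi_0,\eta)$, so almost everywhere none of them vanishes. The claim now follows by continuity, since $\Lambda$ and $\cS$ are finite and $\{c_k:1\le k\le\infty\}$ is compact. Without resets, $\Delta$ and $\rho$ do not depend on $K$.

\paragraph{Step 2: Good iterations.} Given $u>0$, call iteration $t$ \emph{good} if
\begin{itemize}[noitemsep]
\item $|\hat A_i|\le1/u$ and $\|\xi_i\|\le1/u$ for all $i$;
\item every coordinate of $\sigma_tg_t$ is zero or has modulus in $[u,1/u]$, and the $b$-block of $g_t$ is nonzero.
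\end{itemize}
Suppose that $\phi_t$ is within $\rho$ of $\Lambda$. By Assumption~\ref{asm:tight}, for some $u'>0$ all $|\hat A_i|$ lie in $[u',1/u']$ except with probability $\delta/(8T)$. Consider the decoupled batch, and condition on a value of $\tilde\omega$ whose advantages lie in this range. By (G2), each coordinate of $\sigma_t$ times its first gradient is a centered Gaussian whose standard deviation is zero or lies in $[u'\Delta/N,1/(u'\Delta)]$. It is nonzero on the $b$-block. Hence, for small $u\le u'$, this batch is good except with probability $\delta/(8T)$. Lemma~\ref{lem:tv} yields
\begin{equation}\label{eq:good}
\P(\text{iteration $t$ is not good}\mid\cF_t)\le\frac{\delta}{4T}+\kappa\sigma_t .
\end{equation}
The constant $u$ does not depend on $\sigma_*$. Without resets, it does not depend on $K$ either.

\paragraph{Step 3: A good iteration is a sign step.} Let $\bar\phi_t=\phi_0+\bar\eta\sum_{l<t}\sign(g_l)\in\Lambda$. We will choose $K$ and $\sigma_*$ so that $|\bar\eta-\eta c_K|\le\rho/(4T)$ and, whenever $t<T$ and iterations $0,\dots,t$ are good,
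\begin{equation}\label{eq:inner}
\|\phi_{t,k}-\phi_t-\eta c_k\sign(g_t)\|_\infty\le\frac\rho{4T},\qquad1\le k\le K .
\end{equation}
We argue by induction over the Adam steps. The bounds for earlier iterations give
\begin{equation}\label{eq:track}
\|\phi_t-\bar\phi_t\|_\infty\le t\rho/(2T)\le\rho/2 .
\end{equation}
Every later gradient used up to and including the current step is evaluated at a point already covered by~\eqref{eq:inner}. If that point belongs to iteration $l$, then by (G3) its mean differs from $\mu_{\phi_l}(s)$ by at least $\Delta$ at every state. Take $\sigma_*\le u\Delta/2$. Each sampled action is then at distance at least $\Delta/2$ from the new mean. Since the current standard deviation lies in $[\sigma_l/2,2\sigma_l]$,
\[
r_i\le2^n\exp\Big(\frac1{2u^2}-\frac{\Delta^2}{32\sigma_l^2}\Big).
\]
The gradient of~\eqref{eq:clip} has norm at most that of $r_i\hat A_iJ^\top(a_i-\mu)/\sigma^2$, with $J,\mu,\sigma$ taken at the current point. These points lie in a fixed bounded set. Hence every coordinate of every later gradient so far is bounded by a number $\iota=\iota(\sigma_*)$, and $\iota\to0$ as $\sigma_*\to0$.

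Fix a coordinate. A gradient $g\neq0$ that entered Adam $l$ steps ago contributes $(1-\beta_1)\beta_1^lg$ to $\mathsf m$ and $(1-\beta_2)\beta_2^lg^2$ to $\mathsf v$. Its contribution to $\mathsf m/(\sqrt{\mathsf v}+\epsilon_0)$ therefore has modulus at most $c_1\vartheta^l$. We split $\mathsf m$ at step $k$ of iteration $t$ into three parts.
\begin{enumerate}[label=(\roman*)]
\item The first gradients of earlier iterations have ages $jK+k-1$ with $j\ge1$. These ages are distinct as $j$ and $k$ vary, so the total contribution over the iteration is at most $c_\infty\vartheta^K$.
\item The later gradients contribute at most $\iota/\epsilon_0$ per step.
\item The current first gradient $g$ contributes nothing if $g=0$. Otherwise $|g|\ge u/\sigma_t$, while all earlier first gradients are bounded by $G=2^T/(u\sigma_t)$. With $Q=\sqrt{1-\beta_2}\,\beta_2^{(k-1)/2}|g|$,
\[
Q\le\sqrt{\mathsf v}+\epsilon_0\le Q+\beta_2^{(K+k-1)/2}G+\iota+\epsilon_0\le(1+y)Q,
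\]
where
\[
y=\frac1{\sqrt{1-\beta_2}}\Big(\frac{2^T\beta_2^{K/2}}{u^2}+\frac{(\iota+\epsilon_0)\sigma_*}{u\,\beta_2^{K/2}}\Big).
\]
This part thus contributes $c_1\vartheta^{k-1}\sign(g)$, up to relative error $y$.
\end{enumerate}
The left side of~\eqref{eq:inner} is therefore at most $\eta\,(c_\infty\vartheta^K+K\iota/\epsilon_0+c_\infty y)$.

Without resets, first take $K_*$ large, which makes $c_\infty-c_K$, $\vartheta^K$ and the first term of $y$ small for all $K\ge K_*$. Then, given $K$, take $\sigma_*$ small. With resets, $\bar\eta=\eta c_K$, and part~(i) and the first term of $y$ are absent, so every $K$ works. This closes the induction. In the same order, we also arrange that
\begin{equation}\label{eq:extra}
\kappa\sigma_*\le\frac\delta{4T},\qquad\text{and, without resets,}\qquad\eta\Big(Tc_\infty\vartheta^K+\frac{\iota}{(1-\beta_1)\epsilon_0}\Big)\le\frac\rho2 .
\end{equation}

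\paragraph{Step 4: Death.} Let $\tau$ be the minimum of $T$ and one plus the index of the first iteration that is not good. This is a stopping time, and~\eqref{eq:track} holds for all $t<\tau$. By~\eqref{eq:good} and~\eqref{eq:extra}, $\P(\tau<T)\le\delta/2$. By~\eqref{eq:track} and (G1), property~\eqref{eq:H} holds with step size $\bar\eta$. Also $\kappa\sum_{t<\tau}\sigma_t\le1\le R/\bar\eta$. Hence~\eqref{eq:survive} applies with failure probability $\delta/2$. With probability at least $1-\delta$, we have $\tau=T$ and the actor is dead at some $t<T$.

\paragraph{Step 5: Permanence.} At that time $\|\phi_t-\bar\phi_t\|_\infty\le\rho/2$. By (G1), the actor stays dead as long as its parameters other than $b$ stay within $\rho$ of $\bar\phi_t$. During this period their gradients vanish, for all rewards and standard deviations, so they move only through leftover momentum. With resets there is none. Without resets, there are at most $T$ earlier first gradients, each of age at least $K$. Each causes a total future displacement of at most $\eta c_\infty\vartheta^K$. The later gradients together cause at most $\eta\iota/((1-\beta_1)\epsilon_0)$. By~\eqref{eq:extra} the sum is at most $\rho/2$, so the period never ends.\qed

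\section{PROOF OF THEOREM~\ref{thm:bench}}\label{app:bench}

The probability of reward $+1$ is $\frac34+\frac1{16}\cos(a-a^*(s))$. Bounding the KL divergence by the $\chi^2$ divergence gives Assumption~\ref{asm:noise} with $L=1/8$. The sign of $\hat A$ equals the reward, so Assumption~\ref{asm:cover} holds with $p=1/q$.

\paragraph{Reduction to $q$ coordinates.} Let $\chi^s\in\{0,1\}^D$ indicate all parameters except the first-layer columns of the states other than $s$. While all parameters are positive, $\sign(\nabla_\phi\mu_\phi(s))=\chi^s$. The iterates then have the form $\phi(z)=\phi_0+\sum_sz_s\chi^s$ with $z\in\R^q$, and a visit to $s$ adds $\eta\sign(\hat A\xi)$ to $z_s$.

Let $f(z)=\mu_{\phi(z)}\in\R^q$. At $z=0$ all states have the same hidden activations. Therefore $Df(0)=\alpha_1\one\one^\top+\alpha_2I$, where $\alpha_2>0$ is the sum of the partial derivatives in one first-layer column and $\alpha_1>0$ is the sum over the shared parameters. By continuity, there is $r>0$ with the following properties for all $\|z\|,\|z^*\|\le5r$. The parameters $\phi(z)$ are positive, and the Jacobian of $F(z)=\sin(f(z)-f(z^*))$, with the sine taken entrywise, has symmetric part at least $\frac12\alpha_2I$. Integrating along a segment gives
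\begin{equation}\label{eq:mono}
(z-z^*)^\top F(z)\ge\tfrac12\alpha_2\|z-z^*\|^2 .
\end{equation}
Taking $z^*=z$ in the Jacobian bound shows that $Df$ is invertible on this ball. Hence $\cT=f(\{\|z\|<r\})$ is open. Choose $\iota\in(0,r]$ so that, on the ball, $\|z-z^*\|\le\iota$ implies $\|f(z)-f(z^*)\|\le\epsilon$.

\paragraph{Proof of (a).} Consider one task $a^*=f(z^*)$ with $\|z^*\|<r$, started from $\|z\|\le2r$. Let $V=\|z-z^*\|^2$, so that initially $V\le9r^2$. Say that the process \emph{exits} when $V>16r^2$. Before that, $\|z\|\le5r$ and
\[
\E[\sign(\hat A\xi)\mid\cF_t,s]=-\tfrac18F_s(z)\,\E[\sin(\sigma_t|\xi|)\mid\cF_t].
\]
For $\sigma_t\le1$, the last expectation is at least $\sqrt{2/\pi}\,(\sigma_t-\sigma_t^3/3)\ge\sigma_t/2$. By~\eqref{eq:mono}, the increment $\Delta V$ satisfies
\[
\E[\Delta V\mid\cF_t]\le\eta^2-\frac{\alpha_2\eta\sigma}{16q}V .
\]
Put $c_0=\min\{\alpha_2\iota^2/(128q),r\}$ and assume $\eta\le c_0\sigma$. Then $|\Delta V|\le9r\eta$. The drift is at most $-c_0\eta\sigma$ when $V\ge\iota^2/4$, and at most $c_0\eta\sigma$ otherwise. Define
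\[
\lambda=\frac{c_0\sigma}{81r^2\eta},\qquad\nu=\frac{c_0^2\sigma^2}{162r^2}\le\frac1{162},\qquad\Phi=e^{\lambda V},
\]
so that $\lambda c_0\eta\sigma=2\nu$ and $\frac12\lambda^2(9r\eta)^2=\nu$. By Hoeffding's lemma, one step multiplies $\Phi$ in conditional expectation by at most $e^{-\nu}$ when $V\ge\iota^2/4$, and by at most $e^{3\nu}$ otherwise. Counting steps from the start of the task, before exit we thus have
\begin{equation}\label{eq:lyap}
\E[\Phi_{k+1}\mid\text{past}]\le e^{-\nu}\Phi_k+5\nu e^{\lambda\iota^2/4}.
\end{equation}
Apply~\eqref{eq:lyap} to the process stopped at exit. By Markov's inequality,
\[
\P(\text{exit within $k$ steps})\le e^{-16\lambda r^2}\big(e^{9\lambda r^2}+5\nu ke^{\lambda\iota^2/4}\big)\le(1+5\nu k)e^{-7\lambda r^2}.
\]
Iterating~\eqref{eq:lyap} also gives $\E[\Phi_k\one\{\text{no exit before }k\}]\le e^{9\lambda r^2-\nu k}+10e^{\lambda\iota^2/4}$. Hence, for $k\ge9\lambda r^2/\nu=18r^2/(c_0\eta\sigma)$,
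\[
\P(V_k>\iota^2\text{ and no exit before }k)\le11e^{-3\lambda\iota^2/4}.
\]
Take $C\ge\max\{1,1/c_0,18r^2/c_0\}$, so that the last bound holds for $k\ge T_0$. The first task starts at $z=0$. If a task ends without exit and with $V\le\iota^2$, the next starts from $\|z\|\le2r$. At most $1+t/T_0\le1+\sigma^2t$ tasks begin before $t$. A union bound shows that the probability in~(a) is at most
\[
\big(12(1+\sigma^2t)+5\nu t\big)e^{-3\lambda\iota^2/4}.
\]
Since $\nu\le\sigma^2$ and $\lambda$ is a fixed multiple of $\sigma/\eta$, this proves~(a).

\paragraph{Proof of (b).} Apply Corollary~\ref{cor:collapse}(a) with $\gamma=1/d$ and $R=\max\{\|W_0\|_\infty,1\}$. A dead actor has the same mean in every state, which gives the lower bound on the error.

\paragraph{Proof of (c).} The gradient in $\log\sigma$ is $\hat A(\xi^2-1)$, so $\log\sigma_{t+1}=\log\sigma_t+\eta_\sigma\sign(\hat A(\xi^2-1))$. For every actor and every target,
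\[
\E\big[\sign(\hat A(\xi^2-1))\mid\cF_t\big]\le\tfrac12\big(1-2\P(|\xi|<1)\big)+\tfrac18<-\tfrac1{20},
\]
because $\P(|\xi|<1)>0.68$. By the strong law for martingales with bounded increments, $\sigma_t\to0$ geometrically, almost surely. Corollary~\ref{cor:collapse}(b) then shows that the actor dies almost surely.

Finally, let $\sigma_0=1/2$ and $t=\lceil4C/\eta\rceil$. If $\eta_\sigma\le c\eta$ with $c\le(\log2)/(5C)$, then $\sigma_l\in[1/4,1]$ for all $l<t$. For small $\eta$, part~(a) applies with $\sigma=1/4$, and its bound tends to zero as $\eta\to0$.\qed

\end{document}
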